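\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Not Knowing Other Users' Profiles\\ in Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching schemes for users with different interests are usually designed with every profile in hand, so that the placement depends on which files are shared and by whom. This paper determines, up to constants, how much that knowledge is worth. A placement is \emph{local} if each user fills its cache knowing only its own index and file demand set. We compare local placements with caches of $M$ files against the best fully informed scheme with caches of $m$ files, for integers $M\geq m\geq1$, in the worst case over all systems of demand sets. Files have equal and unrestricted length, all profiles are known during delivery, and arbitrary codes are allowed on both sides.

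For the peak rate, the best possible ratio is $1/(1-e^{-\Theta(\delta)})$, where $\delta=(M-m+1)/m$. It equals $m+O(\sqrt m)$ for equal caches and is at most $4/3$ when $M\geq6m-1$. For the uniform-average rate, the best ratio lies between $m+1$ and $14m$ however large $M$ is, although $M=9m$ gives a constant ratio when there are only common files and files unique to one of several equal classes. No finite ratio is possible if the placement does not code across files, or if the average is taken under arbitrary user-dependent popularities.
\end{abstract}

\section{Introduction}\label{s-intro}

Coded caching turns storage at the end users into a reduction of peak-hour traffic~\cite{mn}. Caches are filled during a placement phase, before any request is known. In the delivery phase, one coded broadcast serves many different requests at once. When all users are interested in the same library, the placement needs almost no coordination. Each user can store a random part of each file, and the resulting rate is within a constant factor of the optimum~\cite{mndec} and within a factor $1.5$ of the centralized scheme~\cite{ytc}.

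Real users are interested in different parts of the library. Wang and Peleato~\cite{wp} and Zhang, Wang, Aggarwal and Peleato~\cite{zwap} modeled this with classes of users whose file demand sets (FDS) consist of common files and files unique to the class. They analyzed three schemes. The first ignores the profiles, the second treats each class in isolation, and the third splits each cache between common and unique files. Each scheme is best for some parameters, and the ranking differs between the peak and the average rate. Brunero and Elia proved that the peak rate of the split scheme is within a factor $2$ of the best uncoded placement~\cite{be-opt}. Other structures have also been studied, including two users~\cite{cw,cwp}, symmetric overlaps~\cite{be-self}, and users on a ring~\cite{wckc}. In particular, uncoded caching of only the files in one's own FDS can lose an unbounded factor~\cite{be-self}.

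These works assume that the designer knows how the demand sets overlap. A provider must therefore categorize its audience before the placement, and may have to refill the caches when the audience changes. Decentralized and hotplug schemes~\cite{mndec,tun} handle uncertainty about which users will be active, but those users all share one library. We ask whether a user can fill its cache well while knowing nothing about what the others like. Following the competitive analysis of paging by Sleator and Tarjan~\cite{st}, we compare such a local placement, with cache size $M$, against a fully informed scheme with cache size $m\leq M$. We call the best worst-case ratio of their rates the \emph{price of locality}. We are not aware of an earlier characterization of this quantity.

For equal and arbitrarily long files, integer cache sizes, and a server that knows all profiles during delivery, our contributions are as follows.
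\begin{enumerate}
\item We construct a linear local placement whose rate, for all demand sets and all requests, is the value of a fractional covering program.
\item We show that the peak-rate price is $1/(1-e^{-\Theta(\delta)})$ with $\delta=(M-m+1)/m$, and that it is asymptotic to $m$ when $M=m$. Extra memory thus replaces knowledge of the profiles, whatever the numbers of users, classes and files.
\item We show that the uniform-average price is $\Theta(m)$ for every $M\geq m$. In the model of~\cite{zwap} it is at most $11$ when $M=9m$, but adding personal files to that model already gives the lower bound $m+1$.
\item We show that the price is infinite for placements that do not code across files, and for average rates under arbitrary popularities.
\end{enumerate}

Several ingredients come from earlier work. Each cache in our basic scheme is essentially a syndrome of the array code of Ye and Barg~\cite{yb}. We arrange these codes so that a single broadcast performs a different repair for every user, with unequal downloads from different files. Removing interference from coded caches is the idea of Tian and Chen~\cite{tc}, and MDS syndromes are also cached in~\cite{flk}. Our bounds for informed schemes use the chain-rule proof of Shearer's inequality~\cite{cgfs} and the sliding-window argument of Hachem, Karamchandani and Diggavi~\cite{hkd}. The comparisons use forest rounding~\cite{lst} and the exchange argument for semi-matchings~\cite{hllt}.

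Section~\ref{s-background} gives the model and Section~\ref{s-schemes} the schemes. Section~\ref{s-lower} proves lower bounds for informed and for local placements, which Section~\ref{s-results} combines into the main theorems. Section~\ref{s-numerical} evaluates the bounds and Section~\ref{s-conclusion} concludes.

\section{Background}\label{s-background}

\subsection{System Model}

A server holds independent files $W_1,\dots,W_N$, each consisting of $F$ uniform symbols from a finite field. It reaches $K$ users through an error-free broadcast link. We write $[n]=\{1,\dots,n\}$, $(a)_+=\max(a,0)$, $W_T=(W_i)_{i\in T}$, and $\beta(T)=\sum_{i\in T}\beta_i$.

User $k$ has a nonempty demand set $S_k\subseteq[N]$, and $\cS=(S_1,\dots,S_K)$ is the \emph{population}. Some files may lie in no demand set. A cache $Z_k$ of size $M$ is any function of the library with at most $MF$ symbols. For each demand vector $\vec d\in S_1\times\dots\times S_K$, the server sends a message $X_{\vec d}$ of $R_{\vec d}F$ symbols, and user $k$ recovers $W_{d_k}$ from $(Z_k,X_{\vec d})$. Both $\cS$ and $\vec d$ are known to everyone during delivery.

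Cache sizes and rates are understood in the limit $F\to\infty$, with vanishing error probability. Entropies are normalized so that $H(W_i)=1$. Each converse below involves finitely many random variables. We therefore pass to a subsequence on which all their normalized entropies converge, and the terms from Fano's inequality disappear. Schemes may use shared randomness independent of the files and the population, in which case all entropies are conditioned on it.

\begin{definition}
The \emph{peak rate} of a scheme is $\max_{\vec d}R_{\vec d}$. Its \emph{uniform-average rate}~\cite{zwap} is the mean of $R_{\vec d}$ over $S_1\times\dots\times S_K$. An \emph{informed} scheme may depend on $\cS$ in any way. The infima of the two rates over informed schemes with cache size $m$ are $R^*(\cS,m)$ and $\tilde R^*(\cS,m)$.
\end{definition}

\begin{definition}
A \emph{local placement} for given $K$ and $N$ is a family of maps $\phi_{k,S}$ such that, in every population, user $k$ stores $Z_k=\phi_{k,S_k}(W_1,\dots,W_N)$. It is \emph{$\rho$-competitive} against cache size $m$ if, with a suitable delivery, its peak rate is at most $\rho R^*(\cS,m)$ for every $\cS$.
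\end{definition}

\begin{definition}
The \emph{price of locality} $\rho^*(M,m)$ is the infimum of the numbers $\rho$ such that, for all $K$ and $N$, some local placement with cache size $M$ is $\rho$-competitive against cache size $m$. The price $\tilde\rho^*(M,m)$ is defined in the same way with uniform-average rates.
\end{definition}

Throughout, $M\geq m\geq1$ are integers and
\begin{equation}
\delta=\frac{M-m+1}{m}.
\end{equation}
A local placement may be nonlinear and may store files outside the user's demand set. The placements we construct do neither.

We call a population \emph{two-level} if it has the form studied in~\cite{zwap}. There are $G$ classes of $K/G$ users, and each demand set consists of $N_c$ files common to everyone and $N_u$ files unique to the class. We impose no inequalities between these parameters.

\subsection{Maddah-Ali and Niesen's Decentralized Scheme}\label{s-dec}

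We use the following result of~\cite{mndec} in Theorem~\ref{t-two}. Suppose that every user stores an independently chosen random fraction $\mu>0$ of each file in some set. Then any number of users who each request one file from that set can be served at rate at most $(1-\mu)/\mu$.

\section{Proposed Schemes}\label{s-schemes}

\subsection{Scheme A: Parity}

Scheme A has an integer parameter $L\geq2$, called its level. Each user stores $L-1$ files' worth of parities of its demand set. The server sends a coded fraction $\beta_i$ of each file $i$, and these fractions need only satisfy the following condition.

\begin{definition}\label{d-cover}
An \emph{$L$-cover} for $(\cS,\vec d)$ is a vector $\beta\in\mathbb R_{\geq0}^N$ such that
\begin{equation}
\beta(T)\geq1\quad\text{whenever } d_k\in T\subseteq S_k \text{ for some } k \text{ and } |T|=L.
\end{equation}
The minimum of $\sum_i\beta_i$ over all $L$-covers is denoted by $\tau_L(\vec d)$.
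\end{definition}

Putting weight one on every requested file gives an $L$-cover. So does putting weight $1/L$ on every file in $\bigcup_kS_k$.

\begin{theorem}\label{t-scheme}
For all $K$, $N$ and $L\geq2$, there is a linear local placement with cache size $L-1$ that achieves $R_{\vec d}=\tau_L(\vec d)$ with zero error, for every population and every demand vector.
\end{theorem}

\begin{proof}
There are finitely many pairs $(\cS,\vec d)$. Each has an optimal cover with rational entries in $[0,1]$. Fix one for each pair, and let $q\geq2$ be a common denominator of all their entries. The scheme uses field elements $\lambda_{i,z}$ and $g_{l,z}$, for $i\in[N]$, $l\in[q]$ and $z\in\mathbb Z_q$, which we choose at the end.

\emph{Placement.} Index the symbols of each file by the matrices $a\in\mathbb Z_q^{K\times N}$. Longer files are treated block by block. A user with $|S_k|<L$ stores all its files. Any other user stores
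\begin{equation}\label{e-cache}
\sum_{i\in S_k}(\lambda_{i,a_{k,i}})^e\,W_i(a),\qquad a\in\mathbb Z_q^{K\times N},\quad e\in[L-1].
\end{equation}

\emph{Delivery.} Let $v$ be the matrix with ones in the positions $(k,d_k)$ and zeros elsewhere. The index set is partitioned into lines $\{a+zv:z\in\mathbb Z_q\}$ of $q$ points each. Fix a line with base point $a$, and put $w_i(z)=W_i(a+zv)$ and $b_i=q\beta_i$. On this line the server sends
\begin{equation}\label{e-send}
\sum_{z}g_{l,z}\,w_i(z),\qquad i\in[N],\quad 1\leq l\leq b_i.
\end{equation}
Doing so on every line gives rate $\sum_i\beta_i$.

\emph{Decoding.} Consider a user $k$ with $|S_k|\geq L$, and write $d=d_k$. For $i\neq d$, the coefficient $\mu_i=\lambda_{i,a_{k,i}}$ is constant along the line. The coefficient of file $d$ is $\xi_z=\lambda_{d,a_{k,d}+z}$. By~\eqref{e-cache}, for every polynomial $P$ with $\deg P\leq L-1$ and $P(0)=0$, the user knows
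\begin{equation}\label{e-poly}
P(\xi_z)w_d(z)+\sum_{i\in S_k\setminus\{d\}}P(\mu_i)w_i(z),\qquad z\in\mathbb Z_q.
\end{equation}
For $l\in[q]$ let $U_l=\{i\in S_k\setminus\{d\}:b_i<l\}$. Let $\mathcal P_l$ consist of the polynomials
\[
x^e\prod_{i\in U_l}(x-\mu_i),\qquad 1\leq e\leq L-1-|U_l|,
\]
together with the constant $1$ if $l\leq b_d$. For every $P\in\mathcal P_l$, the user can compute
\begin{equation}\label{e-clean}
\sum_z g_{l,z}P(\xi_z)\,w_d(z).
\end{equation}
For $P=1$ this quantity is transmitted. Otherwise, multiply~\eqref{e-poly} by $g_{l,z}$ and sum over $z$. The files in $U_l$ have coefficient zero, and the other unwanted files are removed using~\eqref{e-send}.

Let $T$ consist of $d$ and the $L-1$ other files of $S_k$ with the smallest $b_i$. Then $|\mathcal P_l|=|\{i\in T:b_i\geq l\}|$, so $\sum_l|\mathcal P_l|=q\beta(T)\geq q$. Keep exactly $q$ of the equations~\eqref{e-clean}, say $c_l$ of them for each $l$.

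The determinant of this system in the unknowns $w_d(z)$ is a polynomial over $\mathbb F_2$ in the $\lambda$'s and $g$'s. To see that it is nonzero, partition $\mathbb Z_q$ into sets $B_l$ of size $c_l$. Set $g_{l,z}=1$ for $z\in B_l$, set $g_{l,z}=0$ otherwise, and set all $\mu_i=0$. The matrix becomes block diagonal, with blocks $(\xi_z^{\deg P})_{P,z}$. Within a block the degrees are distinct and the $\xi_z$ are distinct indeterminates. The terms of its determinant are therefore distinct monomials and do not cancel.

Only finitely many such determinants arise over all populations, demands, lines and users. Their product is a nonzero polynomial, so it is nonzero at some point of a sufficiently large field of characteristic two. That point fixes the $\lambda$'s and $g$'s once, for all populations.
\end{proof}

\begin{remark}
The simplest case is $L=q=2$ with $\beta_i=1/2$. The server sends $W_i(a)+W_i(a+v)$ for every $i$. Each user adds its two cached symbols on the line, cancels the unwanted files, and is left with a second equation in $W_{d_k}(a)$ and $W_{d_k}(a+v)$.
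\end{remark}

\subsection{Scheme B: Layered}

A single level $L$ saves nothing for a user who has $L$ files that nobody else wants. Scheme B hedges over many levels by memory sharing. Fix $0<\epsilon\leq1/4$, view each file as the interval $(0,1]$, and define
\begin{equation}\label{e-layers}
\Lambda(\theta)=\min\Big\{\frac m\epsilon,\ \max\Big\{4m,\frac{2m}\theta\Big\}\Big\},\qquad L(\theta)=\lceil\Lambda(\theta)\rceil+2m-1.
\end{equation}
The function $L(\theta)$ takes finitely many values. For each value $L$, we run Scheme A at level $L$ on the part $\{\theta:L(\theta)=L\}$ of all files. This placement is local. Its rate is $\int_0^1\tau_{L(\theta)}(\vec d)\,d\theta$, and its cache size is at most
\begin{equation}\label{e-memB}
2m-1+\int_0^1\Lambda(\theta)\,d\theta=6m-1+2m\ln\frac1{4\epsilon}.
\end{equation}

\subsection{Scheme C: Hybrid}

Each user stores the cache of Scheme A at level $6m$. In addition, it stores a random fraction $\min(1,3m/|S_k|)$ of every file in $S_k$, uncoded. This placement is local and has cache size at most $9m$. The server may use either part of the caches.

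\section{Lower Bounds}\label{s-lower}

\subsection{Informed Schemes}

The three lemmas in this subsection hold for every population and every scheme with cache size $m$.

\begin{lemma}\label{l-profile}
For any demand vectors $\vec d^{\,1},\dots,\vec d^{\,t}$ there is $u\in[0,1]^N$ with $\sum_iu_i\leq\sum_jR_{\vec d^{\,j}}$ such that
\begin{equation}\label{e-profile}
\sum_{i\in T}(1-u_i)\leq m\qquad\text{for all $k$ and all } T\subseteq\{d_k^1,\dots,d_k^t\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the tuple of the $t$ messages, and put $u_i=I(W_i;X\mid W_{[i-1]})$. By the chain rule, $\sum_iu_i\leq H(X)$. Since $(X,Z_k)$ determines $W_T$,
\[
m\geq H(W_T\mid X)\geq\sum_{i\in T}H(W_i\mid X,W_{[i-1]})=\sum_{i\in T}(1-u_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{l-disjoint}
If the sets $T_k\subseteq S_k$, $k\in A$, are nonempty and pairwise disjoint, then
\[
R^*(\cS,m)\geq\sum_{k\in A}\Big(1-\frac m{|T_k|}\Big).
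\]
\end{lemma}

\begin{proof}
We use sliding windows, as in~\cite{hkd}. Number the users of $A$ so that $\ell_k=|T_k|$ is nondecreasing. Consider a periodic sequence of demands in which user $k\in A$ cycles through $T_k$ and all other requests are fixed. Let $X_j$ be the $j$-th message. For a set $B$ of files, let $h(t,B)$ be the mean of $H(X_{j+1},\dots,X_{j+t}\mid W_B)$ over $j$ in one period. By submodularity, $h(t,B)$ is concave in $t$. Since $h(0,B)=0$, the ratio $h(t,B)/t$ is nonincreasing.

Put $B_k=T_1\cup\dots\cup T_k$ and $B_0=\emptyset$. Any $\ell_k$ consecutive messages, together with $Z_k$, determine $W_{T_k}$. Hence $h(\ell_k,B_{k-1})-h(\ell_k,B_k)\geq\ell_k-m$. Divide by $\ell_k$ and sum over $k$. Because $h(\ell_k,B_k)/\ell_k\geq h(\ell_{k+1},B_k)/\ell_{k+1}$, the left side is at most $h(\ell_1,\emptyset)/\ell_1$, which is at most the peak rate.
\end{proof}

For the uniform-average rate, put $b=3m$. A \emph{packing} assigns weights $w_{k,T}\geq0$ to the $b$-element sets $T\subseteq S_k$ so that
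\begin{equation}\label{e-packing}
x_{k,i}:=\sum_{T\ni i}w_{k,T}\leq\frac b{|S_k|},\qquad x_i:=\sum_kx_{k,i}\leq1.
\end{equation}
Its total weight is denoted by $|w|$. Note that $\sum_ix_i=b|w|$.

\begin{lemma}\label{l-packing}
Every packing satisfies $|w|\leq\frac72\tilde R^*(\cS,m)$.
\end{lemma}

\begin{proof}
Summing the first constraint over $i\in S_k$ gives $\sum_Tw_{k,T}\leq1$. Independently for each user, choose $T_k=T$ with probability $w_{k,T}$, and $T_k=\emptyset$ otherwise. We generate $b$ demand vectors. If $T_k\neq\emptyset$, user $k$ requests its elements in a uniformly random order. This puts probability $x_{k,i}/b\leq1/|S_k|$ on file $i$ in each round. If $T_k=\emptyset$, the user draws its requests from the distribution that raises all these probabilities to $1/|S_k|$. Each of the $b$ demand vectors is then uniform.

Apply Lemma~\ref{l-profile} to each outcome. Summing~\eqref{e-profile} over the nonempty $T_k$ gives
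\[
\sum_iu_i\geq\Big|\bigcup_kT_k\Big|-m\,|\{k:T_k\neq\emptyset\}|.
\]
File $i$ lies in the union with probability at least $1-e^{-x_i}\geq(1-e^{-1})x_i$. Taking expectations, $b\tilde R^*\geq(1-e^{-1})b|w|-m|w|$. The claim follows from $1-e^{-1}-1/3>2/7$.
\end{proof}

\subsection{Local Placements}

A user cannot tell how much of its demand set is shared. We construct $J$ populations that look the same to each user, and show that each of them uses up a separate part of its cache.

Fix block sizes $n_1,\dots,n_J$ with sum $n$, and a partition of the users into classes. Each user has an ordered list of $n$ \emph{slots}, divided into $J$ consecutive blocks of these sizes. In a population of \emph{type} $s\in[J]$:
\begin{itemize}
\item the slots of blocks $1,\dots,s-1$ are \emph{common} to all users;
\item the slots of block $s$ are \emph{class slots}, shared by exactly the users of one class;
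\item the slots of later blocks are \emph{personal} to each user.
\end{itemize}
We fill the slots with independent uniform indices from $[N]$, and a user's demand set is the set of indices on its list. Let $\Delta$ be the indicator that all indices are distinct. A demand is specified by choosing a slot for each user.

\begin{lemma}\label{l-local}
Consider a local placement with cache size $M$, which may even depend on the order of the user's list. There are numbers $\gamma_{k,s}\geq0$, with $\sum_{s}\gamma_{k,s}\leq M$ for every $k$, that have the following property. For every type $s$, every demand, every delivery, and every set $A$ of users who request distinct class slots,
\begin{equation}\label{e-local}
\E[\Delta R_{\vec d}]\geq\sum_{k\in A}(1-\gamma_{k,s})-o(1).
\end{equation}
Here $\E$ is over the indices. The term $o(1)$ tends to zero as $N\to\infty$, uniformly over placements, when $K$, $M$ and the block sizes are fixed.
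\end{lemma}

\begin{proof}
All information quantities are computed for fixed indices and then averaged. A user whose list has a repeated index is given an empty cache.

Draw one random list $\mathbf a$, and let $Z'_k$ be the cache that user $k$ stores when its list is $\mathbf a$. For each pair $(k,s)$, form a population $\cS_{k,s}$ of type $s$ in which user $k$ has list $\mathbf a$ and every other slot receives a fresh random index. Let $Y_{k,s}$ consist of the files in all class slots of $\cS_{k,s}$ and the caches of all users other than $k$ in $\cS_{k,s}$. Define
\[
V_s=(Y_{k,s'}:k\in[K],\ s'\leq s),\qquad \gamma_{k,s}=\E\,I(Z'_k;Y_{k,s}\mid V_{s-1}),
\]
with $V_0$ empty. The chain rule gives
\[
\sum_s\gamma_{k,s}\leq\sum_s\E\,I(Z'_k;V_s\mid V_{s-1})\leq\E\,H(Z'_k)\leq M.
\]

Fix $s$ and put $V=V_{s-1}$. The only part of $\mathbf a$ involved in the definition of $V$ is its first $s-1$ blocks. For every $k$, these blocks fill the common slots of $\cS_{k,s}$. The remaining slots of $\cS_{k,s}$ hold independent uniform indices, independent of those defining $V$. Hence the joint law of $\cS_{k,s}$ and the indices defining $V$ does not depend on $k$.

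Take a single population with this joint law. Let $Z_k$ be its caches, and let $Y_k$ consist of its class files and the caches other than $Z_k$. Then $\E\,I(Z_k;Y_k\mid V)=\gamma_{k,s}$ for all $k$ simultaneously. Let $D$ be the set of files requested by $A$. Since $Y_k$ contains $W_D$ and all other caches,
\begin{equation}\label{e-leak}
\E\,I(W_D;Z_A\mid V)=\sum_{k\in A}\E\,I(W_D;Z_k\mid V,Z_{A\cap[k-1]})\leq\sum_{k\in A}\gamma_{k,s}.
\end{equation}

For any random variable $V'$, independence of the files gives $\sum_iI(W_i;V')\leq H(V')$. A file with a fresh uniform index therefore has expected conditional entropy at least $1-H(V')/N$ given $V'$. Reveal the $|A|$ requested slots one at a time. As $H(V)$ is bounded independently of $N$, we obtain $\E\,H(W_D\mid V)\geq|A|-o(1)$. Together with~\eqref{e-leak}, this gives
\[
\E\,H(W_D\mid Z_A)\geq\sum_{k\in A}(1-\gamma_{k,s})-o(1).
\]
When $\Delta=1$, decoding requires $R_{\vec d}\geq H(W_D\mid Z_A)$. The event $\Delta=0$ has probability $o(1)$, and $H(W_D\mid Z_A)\leq K$ always. This proves~\eqref{e-local}.
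\end{proof}

We write $\bar\gamma_s=\frac1K\sum_k\gamma_{k,s}$, so that $\sum_s\bar\gamma_s\leq M$.

\begin{theorem}\label{t-peaklow}
Suppose that for all $K$ and $N$ some local placement with cache size $M$ is $\rho$-competitive against cache size $m$ on the two-level populations with $G=K$ and $N_c+N_u=n$. Then
\begin{equation}\label{e-peaklow}
M\geq\sum_{j=1}^n\Big(1-\rho\Big(1-\frac mj\Big)_+\Big)_+.
\end{equation}
\end{theorem}

\begin{proof}
Take $n$ blocks of size one, with one user per class. Type $s$ has $s-1$ common files and $j=n-s+1$ unique files per user. An informed scheme can send all common files and let each user cache equal parts of its unique files. Thus $R^*\leq n+K(1-m/j)_+$.

Let every user request its class slot. Lemma~\ref{l-local} with $A=[K]$ gives
\[
\bar\gamma_s\geq1-\rho(1-m/j)_+-\rho n/K-o(1).
\]
We also have $\bar\gamma_s\geq0$. Sum the larger of these two bounds over $s$, let $N\to\infty$, and then let $K\to\infty$.
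\end{proof}

For the uniform-average rate, we give each user personal files that are requested so rarely that an informed scheme can ignore them. A local placement cannot identify these files.

\begin{theorem}\label{t-avglow}
For all $M\geq m\geq1$, we have $\tilde\rho^*(M,m)\geq m+1$.
\end{theorem}

\begin{proof}
Take $J>M$, block sizes $n_s=J^{2(J-s)}$, and $G$ classes of $Jn$ users each.

In type $s$, an informed scheme can proceed as follows. It sends all common files, at cost at most $n$. It sends personal files on request. Each user has at most $n_s/(J^2-1)$ of them, so this costs at most $2Gn_s/J$ on average. Finally, it applies Theorem~\ref{t-scheme} at level $m+1$ with each user's class files as its demand set, assigning an arbitrary class request to users who want another file. The constant cover $1/(m+1)$ gives
\begin{equation}\label{e-avginf}
\tilde R^*\leq n+Gn_s\Big(\frac1{m+1}+\frac2J\Big).
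\end{equation}

Now consider a local placement that is $\rho$-competitive for the uniform-average rate. Choose $s$ with $\bar\gamma_s\leq M/J$. Each class slot is requested with probability $\pi=1-(1-1/n)^{Jn}\geq1-e^{-J}$. Form $A$ by choosing one requester of each requested class slot, uniformly at random. By symmetry, every user belongs to $A$ with probability $\pi Gn_s/K$. Averaging~\eqref{e-local} over the demands and over $A$ shows that the uniform-average rate $\tilde R$ satisfies
\[
\E[\Delta\tilde R]\geq\pi Gn_s(1-\bar\gamma_s)-o(1).
\]
Comparing with~\eqref{e-avginf},
\[
(1-e^{-J})\Big(1-\frac MJ\Big)-o(1)\leq\rho\Big(\frac1{m+1}+\frac2J+\frac nG\Big).
\]
Let $N$, then $G$, then $J$ tend to infinity.
\end{proof}

\section{Results}\label{s-results}

We now compare the schemes of Section~\ref{s-schemes} with the bounds of Section~\ref{s-lower}. Table~\ref{tab-summary} collects the results.

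\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Rate & Setting & Price of locality\\ \hline
Peak & all populations & $1/(1-e^{-\Theta(\delta)})$\\
Peak & all populations, $M=m$ & $m+O(\sqrt m)$\\
Uniform-average & all populations, any $M\geq m$ & between $m+1$ and $14m$\\
Uniform-average & two-level populations, $M=9m$ & at most $11$\\
Peak or uniform-average & no coding across files in the placement & $\infty$\\
Average & arbitrary popularities & $\infty$\\ \hline
\end{tabular}
\caption{The price of locality for integers $M\geq m\geq1$, with $\delta=(M-m+1)/m$.}
\label{tab-summary}
\end{table}

\subsection{Peak Rate}

The next two lemmas bound the covering number for every population and every demand vector. The first is useful when $L$ is close to $m$, and the second when $L$ is large.

\begin{lemma}\label{l-small}
For integers $t\geq L>m$,
\[
\tau_L(\vec d)\leq\min\Big\{\frac{2L}{L-m},\ \frac t{L-m}+\frac{2t}{t-m}\Big\}\,R^*(\cS,m).
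\]
\end{lemma}
\begin{proof}
See Appendix~\ref{a-small}.
\end{proof}

\begin{lemma}\label{l-large}
For every population there are a set $A$ of users and integers $\ell_k\geq2m$, $k\in A$, such that $R^*(\cS,m)\geq\sum_{k\in A}(1-m/\ell_k)$ and
\[
\tau_{\Lambda+2m-1}(\vec d)\leq\sum_{k\in A}\min\Big\{1,\frac{\ell_k}\Lambda\Big\}
\]
for every $\vec d$ and every integer $\Lambda\geq4m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a-large}.
\end{proof}

\begin{theorem}\label{t-peak}
For all integers $M\geq m\geq1$,
\begin{equation}\label{e-main}
\frac1{1-e^{-2\delta}}\leq\rho^*(M,m)\leq\frac1{1-e^{-\delta/10}}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $m+1\leq\rho^*(m,m)\leq m+\sqrt{8m}+3$.
\item[(b)] $\rho^*(M,m)\leq2+2/\delta$.
\item[(c)] If $\delta\geq5$, then $e^{-\delta-1}\leq1-1/\rho^*(M,m)\leq\frac14e^{-(\delta-5)/2}$.
\end{enumerate}
The upper bounds are achieved by Schemes A and B. The lower bounds already hold on two-level populations.
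\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $\rho$ be an achievable ratio, and let $n\to\infty$ in~\eqref{e-peaklow}. The sum would diverge for $\rho\leq1$, so $\rho>1$. Its terms are nonincreasing and at most one, so
\begin{equation}\label{e-integral}
M+1\geq\int_0^\infty\Big(1-\rho\Big(1-\frac mt\Big)_+\Big)_+dt=m\rho\ln\frac\rho{\rho-1}.
\end{equation}
Write $\rho=1/(1-e^{-z})$. Then~\eqref{e-integral} gives
\[
1+\delta\geq\frac z{1-e^{-z}}\geq\max\Big\{z,\,1+\frac z2\Big\}.
\]
Hence $z\leq\min\{2\delta,\delta+1\}$, which proves the lower bounds in~\eqref{e-main} and (c). If $M=m$, the first $m$ terms of~\eqref{e-peaklow} already sum to $M$. The next term must vanish, so $\rho\geq m+1$.

\emph{Upper bounds in (a) and (b).} Use Scheme A at level $L=M+1$. The first bound of Lemma~\ref{l-small} is (b). For $M=m$, take $t=m+r$ with $r=\lceil\sqrt{2m}\rceil$. The second bound is then $m+2+r+2m/r\leq m+\sqrt{8m}+3$.

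\emph{Upper bound in (c).} Use Scheme B with $\epsilon=\frac14e^{-(\delta-5)/2}$. By~\eqref{e-memB}, its cache size is at most $M$. By Lemma~\ref{l-large}, it suffices to show that, for every $\ell\geq2m$ and $\mu=m/\ell$,
\begin{equation}\label{e-onelayer}
\int_0^1\min\Big\{1,\frac\ell{\Lambda(\theta)}\Big\}d\theta\leq\frac{1-\mu}{1-\epsilon}.
\end{equation}
If $\mu\leq\epsilon$, the right side is at least one. Otherwise $\epsilon<\mu\leq1/2$. By~\eqref{e-layers}, we have $\ell/\Lambda(\theta)\leq\max\{2\epsilon,\theta\}/(2\mu)$, so the left side is at most
\[
\frac{2\epsilon^2}\mu+\int_{2\epsilon}^{2\mu}\frac\theta{2\mu}\,d\theta+1-2\mu=1-\mu+\frac{\epsilon^2}\mu.
\]
Now~\eqref{e-onelayer} follows from $\epsilon(1-\epsilon)\leq\mu(1-\mu)$.

\emph{Upper bound in~\eqref{e-main}.} For $\delta\geq5$ it follows from (c). For $\delta\leq5$ it follows from (b), provided that $\ln\frac{2\delta+2}{\delta+2}\geq\delta/10$. This holds because the left side is concave, vanishes at $0$, and equals $\ln(12/7)>1/2$ at $5$.
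\end{proof}

If the demand sets have bounded size, a logarithmic increase in memory removes the loss entirely.

\begin{corollary}
Restrict attention to demand sets with at most $n$ files, where $n\geq4m$. The least cache size $M$ for which, for all $K$ and $N$, some local placement is $1$-competitive against cache size $m$ satisfies
\[
m\ln\frac nm\leq M\leq2m\ln\frac nm+4m.
\]
\end{corollary}

\begin{proof}
With $\rho=1$, Eq.~\eqref{e-peaklow} gives $M\geq\sum_{j\leq n}\min\{1,m/j\}\geq m\ln(n/m)$.

For the upper bound, use Scheme B with $\epsilon=m/n$. Its cache size~\eqref{e-memB}, rounded up, is within the stated bound. For $\theta\leq2\epsilon$ we have $L(\theta)>n$, so these layers are stored in full and need no transmission. For $\theta>2\epsilon$ we have $\Lambda(\theta)\geq2m/\theta$. By Lemma~\ref{l-large}, the rate is at most
\[
\sum_{k\in A}\int_0^1\min\Big\{1,\frac{\ell_k\theta}{2m}\Big\}d\theta=\sum_{k\in A}\Big(1-\frac m{\ell_k}\Big)\leq R^*(\cS,m).\qedhere
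\]
\end{proof}

\subsection{Uniform-Average Rate}

For the uniform-average rate, extra memory improves the worst-case ratio by at most a constant factor.

\begin{theorem}\label{t-avg}
For all integers $M\geq m\geq1$,
\[
m+1\leq\tilde\rho^*(M,m)\leq14m.
\]
The upper bound is achieved by Scheme A with cache size $m$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t-avglow}. For the upper bound, let $b=3m$ and build a packing greedily, starting from zero. Call file $i$ \emph{open} while $x_i<1$, and process the users one at a time. For user $k$, raise at a common speed the weights of all $b$-element sets of open files in $S_k$. These open files always have the same value of $x_{k,i}$. Stop when this value reaches $b/|S_k|$ or when fewer than $b$ of them remain open.

Let $C$ be the set of files with $x_i=1$ at the end. Call user $k$ \emph{large} if $|S_k\setminus C|\geq b$. A large user must have stopped for the first reason, so $x_{k,i}=b/|S_k|$ for all $i\in S_k\setminus C$. Let $D(\vec d)$ be the set of files outside $C$ that are requested by large users. For uniform $\vec d$, Lemma~\ref{l-packing} gives
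\begin{equation}\label{e-first}
|C|+\E|D(\vec d)|\leq\sum_{i\in C}x_i+\frac1b\sum_{i\notin C}x_i\leq b|w|\leq\frac{21}2m\,\tilde R^*(\cS,m).
\end{equation}

It remains to serve the other users. Let $\sigma_k$ be a permutation of $S_k$ that cycles through $S_k\setminus C$ and fixes $S_k\cap C$, and let $\sigma$ apply these permutations coordinatewise. Fix an informed scheme with uniform-average rate $\tilde R$. Apply Lemma~\ref{l-profile} to $\vec d,\sigma\vec d,\dots,\sigma^{b-1}\vec d$, and call the resulting vector $u(\vec d)$. Each of these demands is uniform, so $\E\sum_iu_i(\vec d)\leq3m\tilde R$.

Let $\beta$ be the sum of $u(\vec d)$ and the indicator of $C\cup D(\vec d)$. We check that $\beta$ is an $(m+1)$-cover. Let $d_k\in T\subseteq S_k$ with $|T|=m+1$. If $T$ meets $C$ or $k$ is large, the indicator contributes at least one. Otherwise $T\subseteq S_k\setminus C$, and user $k$ requests all of $S_k\setminus C$ in the $b$ demands. Then~\eqref{e-profile} gives $u(T)\geq1$.

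Adding the two costs and taking the infimum over informed schemes, we obtain $\E\,\tau_{m+1}(\vec d)\leq\frac{27}2m\,\tilde R^*(\cS,m)$.
\end{proof}

The populations in Theorem~\ref{t-avglow} have common, class and personal files, and their demand sets grow with $M$. The next theorem shows that the personal files cannot be dropped from that construction.

\begin{theorem}\label{t-two}
Scheme C, with cache size $9m$, has peak rate at most $\frac43R^*(\cS,m)$ on every population. On every two-level population, it has uniform-average rate at most $11\,\tilde R^*(\cS,m)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a-two}.
\end{proof}

\subsection{Cases with No Finite Price}

Call a placement \emph{file-wise} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,i}$ is a function of $W_i$ alone. Uncoded placements are file-wise. The next theorem shows that coding across files is necessary for all the upper bounds above.

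\begin{theorem}\label{t-filewise}
Let $n\geq2$ and $N\geq n+K$. For every file-wise local placement with cache size $M$, there is a two-level population with $G=K$, $N_c=n-1$ and $N_u=1$ on which every delivery has peak rate at least
\begin{equation}\label{e-filewise}
K\Big(1-\frac Mn-\frac{KM}{N-n}\Big),
\end{equation}
and uniform-average rate at least $1/n$ times this quantity. The same population has $R^*(\cS,1)\leq n-1$. Hence, for all $M\geq m\geq1$, both prices are infinite if the local placement must be file-wise.
\end{theorem}

\begin{proof}
Choose the common files and the unique files $i_1,\dots,i_K$ uniformly at random, all distinct. Given $S_k$, the index $i_k$ is uniform on $S_k$, and each other $i_{k'}$ is uniform on $[N]\setminus S_k$. Put $h_k=1-\sum_{k'}H(Z_{k',i_k})$. Since $\sum_iH(Z_{k,i})=H(Z_k)\leq M$, we have $\E h_k\geq1-M/n-KM/(N-n)$. Fix a population for which $\sum_kh_k$ is at least~\eqref{e-filewise}.

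If the users in $A$ request their unique files, then
\[
R_{\vec d}\geq H\big((W_{i_k})_{k\in A}\mid Z_1,\dots,Z_K\big)\geq\sum_{k\in A}h_k.
\]
Take $A=[K]$ for the peak rate. Under uniform demands, each user is in $A$ with probability $1/n$, which gives the average bound.

An informed scheme stores $W_{i_k}$ at user $k$ and sends the $n-1$ common files. For the last claim, take $n=2M$, let $N\to\infty$, and then let $K\to\infty$.
\end{proof}

Finally, suppose that a profile is an arbitrary request distribution, and that users draw their requests independently. A local placement may now depend on the user's own distribution, and an informed scheme on all of them.

\begin{theorem}
For all $M\geq m\geq1$, the price of locality for the average rate under arbitrary user-dependent distributions is infinite. This holds even if each distribution is supported on $2M$ files.
\end{theorem}

\begin{proof}
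Use Lemma~\ref{l-local} with $n=2M$ blocks of size one and one user per class. Fix $0<\eta<1$, and let each user request slot $s$ with probability $p_s$ proportional to $\eta^s$. The profile is a function of the ordered list, so the lemma applies.

In type $s$, an informed scheme stores the file in the class slot, sends all common files, and sends personal files on request. Its average rate is at most $n+Kp_s\eta/(1-\eta)$.

For a local placement, choose $s$ with $\bar\gamma_s\leq1/2$, and let $A$ be the set of users who request their class slot. Averaging~\eqref{e-local} over the demands shows that some population of type $s$ has average rate at least $Kp_s/2-o(1)$. Letting $N\to\infty$ and then $K\to\infty$, the ratio is at least $(1-\eta)/(2\eta)$. This is unbounded as $\eta\to0$.
\end{proof}

\section{Numerical Examples}\label{s-numerical}

Table~\ref{tab-num} evaluates the bounds on the peak-rate price. The lower bound solves~\eqref{e-integral}, and the upper bound comes from Theorem~\ref{t-peak}(b) and (c).

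\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(M+1)/m$ & $1.1$ & $2$ & $6$ & $12$ & $20$\\ \hline
Lower bound & $5.67$ & $1.25$ & $1.002$ & $1+6\cdot10^{-6}$ & $1+2\cdot10^{-9}$\\
Upper bound & $22$ & $4$ & $1.334$ & $1.013$ & $1.0003$\\ \hline
\end{tabular}
\caption{Bounds on $\rho^*(M,m)$.}
\label{tab-num}
\end{table}

To see the effect of coding across files, consider $1000$ users with caches of $100$ files. Each user is interested in $999$ common files and one file of its own, drawn from a very large library.
\begin{itemize}
\item If the users know which file is their own, they can store it and apply the scheme of Section~\ref{s-dec} to the rest. The peak rate is at most $9.1$.
\item If they do not know, Theorem~\ref{t-filewise} shows that every file-wise placement has a peak rate of about $900$ or more for some choice of the files.
\item Scheme A does not know either. Weight $1/100$ on each common file is a $101$-cover, so its peak rate is at most $9.99$.
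\end{itemize}

\section{Conclusion}\label{s-conclusion}

The worst-case value of knowing the other users' profiles depends on the performance measure. For the peak rate, it is a factor asymptotic to the cache size when the caches are equal. It approaches one exponentially fast as the local caches grow, provided that they code across files. For the uniform-average rate, a constant increase in memory gives a constant ratio on two-level populations, but on general populations the ratio is $\Theta(m)$ for every $M$.

Several questions remain. The constant in the exponent of~\eqref{e-main} is not determined, and we do not know whether $\rho^*(m,m)$ equals $m+1$. The schemes use $q^{KN}$ symbols per block, so they establish fundamental limits and are not practical designs. It would also be useful to treat unequal caches, and to find how the uniform-average price depends on the size of the demand sets.

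\appendix

\subsection{Proof of Lemma~\ref{l-small}}\label{a-small}

\begin{proof}
By linear programming duality, there are weights $w_{k,T}\geq0$ on the pairs $(k,T)$ of Definition~\ref{d-cover}, with total $\tau_L(\vec d)$, such that the sets containing any one file have total weight at most one. Put $y_k=\sum_Tw_{k,T}$ and $x_{k,i}=\sum_{T\ni i}w_{k,T}$, and discard the users with $y_k=0$. Every set of user $k$ contains $d_k$, so $y_k\leq1$. Thus
\begin{equation}\label{e-lp}
0\leq x_{k,i}\leq y_k\leq1,\qquad\sum_ix_{k,i}=Ly_k,\qquad\sum_kx_{k,i}\leq1,\qquad\sum_ky_k=\tau_L(\vec d).
\end{equation}

Call $(k,i)$ \emph{fractional} if $0<x_{k,i}<y_k$. If the bipartite graph of fractional pairs has a cycle, alternately add and subtract the same amount along it until some pair stops being fractional. This preserves~\eqref{e-lp} and creates no new positive entries. We may therefore assume that the graph is a forest. Root each of its trees at a file.

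Let $E_k$ consist of the files with $x_{k,i}=y_k$ and the children of $k$ in the forest. The support of $x_{k,\cdot}$ consists of $E_k$ and at most one more file, the parent of $k$, which carries less than $y_k$. Hence $Ly_k<(|E_k|+1)y_k$, and so $|E_k|\geq L$. Each file has at most one parent, so
\begin{equation}\label{e-load}
\sum_{k:\,i\in E_k}y_k\leq2\qquad\text{for every file } i.
\end{equation}

Let $B=\{k:|E_k|\geq t\}$. Choose $t$ demand vectors in which each $k\in B$ requests $t$ distinct files of $E_k$, and each remaining user requests the whole support of $x_{k,\cdot}$, which has at most $t$ elements. Apply Lemma~\ref{l-profile} to an informed scheme with peak rate $R$, so that $\sum_iu_i\leq tR$.

For $k\in B$ we have $u(E_k)\geq t-m$. By~\eqref{e-load},
\[
(t-m)\sum_{k\in B}y_k\leq2tR.
\]
For $k\notin B$ we have $\sum_ix_{k,i}(1-u_i)\leq my_k$, that is, $\sum_ix_{k,i}u_i\geq(L-m)y_k$. By~\eqref{e-lp},
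\[
(L-m)\sum_{k\notin B}y_k\leq tR.
\]
Adding the resulting bounds on the two sums gives the second estimate of the lemma. When $t=L$, all users belong to $B$, which gives the first.
\end{proof}

\subsection{Proof of Lemma~\ref{l-large}}\label{a-large}

\begin{proof}
Let $A$ be an inclusion-maximal set of users who can be given pairwise disjoint sets $T_k\subseteq S_k$ with $|T_k|\geq2m$. Among all such families for $A$, choose one that maximizes $\Phi=\sum_{k\in A}(1-m/\ell_k)$, where $\ell_k=|T_k|$. Lemma~\ref{l-disjoint} gives $R^*(\cS,m)\geq\Phi$.

Say that $k$ \emph{owns} the files in $T_k$. Every file in $\bigcup_{k\in A}S_k$ has an owner, since otherwise assigning it would increase $\Phi$. For $k,k'\in A$, draw an arc $k\to k'$ if $S_k$ meets $T_{k'}$. If $k'$ is reachable from $k$, then $\ell_{k'}\leq\ell_k+1$. Otherwise, let each user on a simple path from $k$ to $k'$ take one file from its successor. This increases $\ell_k$ by one, decreases $\ell_{k'}$ by one, and keeps all sizes at least $2m$. It would increase $\Phi$, because $1-m/\ell$ is strictly concave in $\ell$.

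Fix an integer $\Lambda\geq4m$. Let $B\subseteq A$ consist of the users with $\ell_k<\Lambda$ and all users reachable from them, and put $C=\bigcup_{k\in B}T_k$. The following three properties hold.
\begin{itemize}
\item If $k\in B$, then $\ell_k\leq\Lambda$ and $S_k\subseteq C$.
\item If $k\in A\setminus B$, then $\ell_k\geq\Lambda$.
\item If $k\notin A$, then $|S_k\setminus C|\leq2m-1$. Otherwise we could give $k$ some $2m$ files outside $C$. Their previous owners would each keep at least $\Lambda-2m\geq2m$ files, contradicting the maximality of $A$.
\end{itemize}

Put weight $1/\Lambda$ on every file of $C$, and add weight one to $d_k$ for every $k\in A\setminus B$. This satisfies the constraints of the users in $A\setminus B$. For any other user, every set of $\Lambda+2m-1$ files from its demand set contains at least $\Lambda$ files of $C$. We therefore have a $(\Lambda+2m-1)$-cover, and its cost is
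\[
\sum_{k\in B}\frac{\ell_k}\Lambda+|A\setminus B|=\sum_{k\in A}\min\Big\{1,\frac{\ell_k}\Lambda\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t-two}}\label{a-two}

\begin{proof}
Scheme B with $\epsilon=1/4$ is Scheme A at level $6m$. The peak-rate claim therefore follows from the proof of Theorem~\ref{t-peak}(c).

For the average, let $b=3m$ and $n=N_c+N_u$. If $n<2b$, every user stores its whole demand set, so assume $n\geq2b$. Define
\[
w_u=\min\Big\{\frac{KN_u}n,\frac{GN_u}b\Big\},\qquad w_c=\min\Big\{\frac{KN_c}n,\frac{N_c}b\Big\}.
\]
If $N_u\geq b$, give equal weights to all $b$-element sets of each user's unique files, so that $x_{k,i}=\min\{b/n,G/K\}$ on those files. This is a packing of weight $w_u$. If $N_c\geq b$, the same construction on the common files, with $x_{k,i}=\min\{b/n,1/K\}$, is a packing of weight $w_c$. By Lemma~\ref{l-packing}, $w_u\leq\frac72\tilde R^*$ when $N_u\geq b$, and $w_c\leq\frac72\tilde R^*$ when $N_c\geq b$.

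The parity part of the cache has level $2b$. It achieves both rate $K$ and rate $(N_c+GN_u)/(2b)$. If $N_u\geq N_c$, then $N_u\geq n/2\geq b$, and the smaller of these two rates is at most $2w_u$.

Now suppose $N_c>N_u$. Then $N_c\geq n/2\geq b$ and $\min\{K,n/b\}\leq2w_c$. There are three cases.
\begin{itemize}
\item If $N_u<b$, weight $1/b$ on the common files is a $2b$-cover. The rate is at most $\min\{K,N_c/b\}\leq2w_c$.
\item If $N_u\geq b$ and $K/n\geq G/b$, then $w_u=GN_u/b$ and $w_c=N_c/b$. The rate $(N_c+GN_u)/(2b)$ equals $(w_u+w_c)/2$.
\item If $N_u\geq b$ and $K/n<G/b$, send the requested unique files in full, at average cost at most $KN_u/n=w_u$. Serve the common requests either in full or from the uncoded part of the caches, using Section~\ref{s-dec} with $\mu=b/n$. The total is at most $w_u+\min\{K,n/b\}\leq w_u+2w_c$.
\end{itemize}
In every case, the uniform-average rate is at most $\frac{21}2\tilde R^*(\cS,m)$.
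\end{proof}

\end{document}
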